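# When Stability Forces Energy Preservation in Quadratic Models, with Consequences for Operator Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic models that are stable by design are commonly obtained by requiring the nonlinearity to preserve a quadratic energy. With $n$ states, this removes about $n^3/6$ of the roughly $n^3/2$ quadratic coefficients. The requirement comes from the use of a quadratic Lyapunov function. We ask how much of the loss is caused by stability itself.

For every $n\ge461$, we construct an open set of quadratic models in which all of it is. In this set, a model is free of finite-time blow-up if and only if it has the form proposed by Goyal, Pontes Duff, and Benner, and such models form a nonempty manifold of codimension $\binom{n+1}{3}+1$. Hence, no analytic parameterization of stable models can extend theirs by a single degree of freedom in the nonlinearity, whatever certificate it uses. For $n\ge11$, at most $\binom n2$ degrees of freedom can be gained. In every dimension, their linear space of nonlinearities is as large as possible. In contrast, we exhibit another open set in which the globally stable models form a hypersurface.

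**Novelty statement.**
- Absence of blow-up is shown to imply a conserved quadratic energy on an open set of nonlinearities.
- The energy-preserving parameterization is proved maximal in dimension among its analytic extensions for large $n$, and among linear parameterizations for all $n$.
- Globally stable quadratic models are shown to attain codimension one for every $n\ge2$.

## 1. Introduction

Operator inference [2] and sparse identification of nonlinear dynamics [3] construct differential equations from data. Quadratic models are of particular interest because they arise in fluid mechanics and from lifting transformations. However, a quadratic model can fit its training data well and still have solutions that blow up.

The standard remedy is an energy-preserving nonlinearity. It underlies the boundedness criterion of [4] and the learning method of [5]. Goyal, Pontes Duff, and Benner [1] allow any positive definite quadratic energy and parameterize the resulting stable models. Their representation is studied further in [6], and the energy is optimized in [7]. Quadratic Lyapunov functions can be conservative for the linear part of such models [8]. It is natural to suspect the same for the nonlinearity, where energy preservation discards about a third of the coefficients.

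The known necessary conditions leave much room for this suspicion. Following Kaplan and Yorke [9], Wörz-Busekros [10] showed that the nonlinearity of a bounded system with an equilibrium vanishes on a line. Sullivan and Gabber [11] showed that homogeneous quadratic systems without blow-up lie in a proper algebraic subvariety. Bounded planar systems are classified in [12]. In general dimension, these results supply one equation on the coefficients, whereas energy preservation imposes about $n^3/6$.

In this work, we ask whether the family of [1] is a thin part of a larger family of stable models. We have not found this question in the literature. Our main result is that, near suitable models in high dimension, stability requires every one of its constraints. The proof compares the energy gained along closed orbits at infinity. It is in the spirit of Livšic's theorem [13], although that theorem is not used.

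The paper is organized in the following way. Section 2 recalls the parameterization and gives a necessary condition for the absence of blow-up. Section 3 proves the main result. Section 4 treats linear parameterizations, and Section 5 gives a hypersurface of globally stable models. Section 6 concludes, and an algebraic lemma is proved in the appendix.

## 2. Quadratic Models and Their Behavior at Infinity

### 2.1 Energy-preserving and admissible nonlinearities

We consider
$$\dot x=Ax+H(x)+B,\qquad x\in\mathbb R^n,\tag{1}$$
where $H$ belongs to the space $\mathcal H$ of homogeneous quadratic maps $\mathbb R^n\to\mathbb R^n$. For an invertible matrix $P$, let
$$\mathcal E_P=\{H\in\mathcal H:\ x^\top PH(x)\equiv0\}.$$
Every cubic form can be written as $x^\top PH(x)$, so
$$\dim\mathcal E_P=d_n:=n\binom{n+1}2-\binom{n+2}3=\frac{n(n^2-1)}3 .$$
Elements of $\mathcal E_I$ are called *energy-preserving*. Let $\mathcal E$ be the union of the spaces $\mathcal E_Q$ over all symmetric positive definite (SPD) matrices $Q$. Its elements are called *generalized energy-preserving*.

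The globally asymptotically stable (GAS) models of [1] have $B=0$ and
$$A=(J-R)Q,\qquad H(x)=\sum_{i=1}^n x_iH_iQx,\tag{2}$$
where $J,H_i$ are skew-symmetric and $R,Q$ are SPD. By [1, Section 4 and Appendix], a pair $(A,H)$ has this form exactly when $H\in\mathcal E_Q$ and $QA+A^\top Q\prec0$ for some SPD matrix $Q$. The models with trapping regions in [1] use the same nonlinearities.

We compare $\mathcal E$ with a very weak notion of stability. We call $H$ *admissible* if, for at least one pair $(A,B)$, no solution of (1) blows up in finite forward time. The nonlinearity of any GAS or bounded model is admissible, and so is every element of $\mathcal E$.

### 2.2 A necessary condition for admissibility

The direction of a large solution is governed by the *sphere flow*
$$u'=(I-uu^\top)H(u),\qquad \|u\|=1.\tag{3}$$
A *closed orbit* $\gamma$ of (3) is an equilibrium or a periodic orbit. Its *gain* is
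$$\lambda_\gamma(H)=\int_0^T u^\top H(u)\,d\tau ,$$
where $T$ is the period, and $T=1$ for an equilibrium. The following lemma is a version of the compactification argument of [14, 15].

**Lemma 1.** *If $H$ is admissible, then every closed orbit of (3) has gain zero. In particular, $H(x)\neq x$ for all $x\ne0$.*

*Proof.* Suppose $\lambda_\gamma\ne0$. The curve $-u(-\tau)$ is a closed orbit with the opposite gain, so we may assume $\lambda_\gamma>0$. Fix any $A,B$. Substituting $x=u/\omega$ and $dt=\omega\,d\tau$ in (1) gives
$$u'=(I-uu^\top)W,\qquad \omega'=-\omega\,u^\top W,\qquad W=H(u)+\omega Au+\omega^2B.$$
This system is smooth across the invariant set $\omega=0$.

Consider its Poincaré map at $\gamma\times\{0\}$, or its time-one map if $\gamma$ is an equilibrium. The derivative has the left eigenvector $d\omega$ with eigenvalue $e^{-\lambda_\gamma}<1$. Therefore, $d\omega$ does not vanish on the stable subspace. The stable manifold theorem, which requires no hyperbolicity of the other directions, gives a manifold tangent to this subspace whose orbits converge exponentially. It contains a point with $\omega>0$. Along the orbit of that point, $\|x\|=1/\omega\to\infty$ while $\int\omega\,d\tau<\infty$. This is finite-time blow-up.

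Finally, $H(x)=x$ would give an equilibrium $x/\|x\|$ with positive gain. ∎

An equilibrium with invertible linearization, or a hyperbolic periodic orbit, persists and depends analytically on $H$. Its gain is then locally an analytic function of $H$. At $H_*\in\mathcal E_I$, the integrand vanishes on the whole sphere, so the displacement of the orbit does not contribute to the first variation:
$$D\lambda_\gamma(H_*)\,G=\int_0^T u^\top G(u)\,d\tau .\tag{4}$$

## 3. Models for Which Stability Forces Energy Preservation

### 3.1 A criterion based on closed orbits

A *zero* of $H$ is a complex line $\mathbb Cx$ on which $H$ vanishes. It is *simple* if $\ker DH(x)=\mathbb Cx$. For $H\in\mathcal E_I$, real simple zeros correspond to antipodal pairs of equilibria of (3) with invertible linearization. Put
$$h_n=\binom{n+2}3-(n^2-1)=\binom n3+1 .$$

**Lemma 2.** *Let $n\ge7$. There is a dense open set $\mathcal G\subset\mathcal E_I$ such that every $H\in\mathcal G$ has the following properties.*

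*(a) All zeros of $H$ are simple.*

*(b) If $x^\top LH(x)\equiv0$, then $L$ is a multiple of $I$.*

*(c) A real cubic form that vanishes at $h_n$ distinct zeros of $H$ equals $x^\top LH(x)$ for some real matrix $L$.*

The proof is in the appendix. Equilibria cannot tell whether $L$ is symmetric, so we also need periodic orbits. The *area* of a closed curve $\gamma$ in $\mathbb R^n$ is the bivector
$$\beta(\gamma)=\oint_\gamma x\wedge dx\in\Lambda^2\mathbb R^n .$$
It is invariant under translations and satisfies
$$\oint_\gamma x^\top L\,dx=\frac12\sum_{i<j}(L_{ij}-L_{ji})\,\beta_{ij}(\gamma).\tag{5}$$

**Theorem 1.** *Let $n\ge7$, and let $H_*\in\mathcal G$ have at least $h_n$ real zeros.*

*(i) For each $\epsilon>0$, every admissible $H$ sufficiently close to $H_*$ belongs to some $\mathcal E_P$ with $\|P-I\|<\epsilon$.*

*(ii) Suppose also that the sphere flow of $H_*$ has hyperbolic periodic orbits whose areas span $\Lambda^2\mathbb R^n$. Then $P$ can be chosen symmetric. Near $H_*$, the admissible nonlinearities form an analytic manifold of codimension $\binom{n+1}3+1$ in $\mathcal H$.*

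*Proof.* In case (i), select one equilibrium on each of $h_n$ real zeros, and let $\mathcal L$ be the space of all real $n\times n$ matrices. In case (ii), also select finitely many periodic orbits with spanning areas, and let $\mathcal L$ be the space of symmetric matrices. Collect the gains of the selected orbits in an analytic map $\lambda$, defined near $H_*$.

For $(L,H')\in\mathcal L\times\mathcal E_I$ near $(0,H_*)$, set
$$\Phi(L,H')=(I+L)H'\in\mathcal E_P,\qquad P=(I+L)^{-1}.$$
We have $\lambda\circ\Phi=0$. In case (ii), this follows from Lemma 1. In case (i), an equilibrium $u$ of the sphere flow of $H\in\mathcal E_P$ satisfies $H(u)=\lambda_\gamma u$. Hence $\lambda_\gamma\,u^\top Pu=0$, and $u^\top Pu>0$.

Next, we claim that
$$\ker D\lambda(H_*)=\operatorname{range}D\Phi(0,H_*)=\mathcal LH_*+\mathcal E_I.\tag{6}$$
The range lies in the kernel because $\lambda\circ\Phi=0$. Conversely, let $G$ lie in the kernel. By (4), the cubic $x^\top G(x)$ vanishes at the selected zeros. Lemma 2(c) gives $x^\top G(x)=x^\top LH_*(x)$, so $G-LH_*\in\mathcal E_I$. In case (ii), we have $u'=H_*(u)$ on each selected periodic orbit, and (4) becomes $\oint u^\top L\,du=0$. By (5) and the spanning assumption, $L$ is symmetric. This proves (6).

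Choose components of $\lambda$ whose differentials at $H_*$ form a basis of the span of all the differentials. Near $H_*$, their common zero set is an analytic manifold $\mathcal M$ with tangent space (6). By Lemma 1, it contains every nearby admissible $H$. The map $\Phi$ takes values in $\mathcal M$ and is a submersion into it at $(0,H_*)$. Therefore, $\Phi$ maps every small neighborhood of $(0,H_*)$ onto a neighborhood of $H_*$ in $\mathcal M$. This gives the matrices $P$.

In case (ii), it also shows that all nearby points of $\mathcal M$ are admissible. By (6) and Lemma 2(b), the codimension of $\mathcal M$ is $\binom{n+2}3-\binom{n+1}2+1=\binom{n+1}3+1$. ∎

### 3.2 Construction of models satisfying the criterion

We first reduce the construction to an inhomogeneous system with one state fewer.

**Lemma 3.** *Let $n\ge7$, and let $f(Y)=f_0+CY+E(Y)$ be a vector field on $\mathbb R^{n-1}$ with energy-preserving quadratic part $E$.*

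*(i) If $f$ has $h_n$ equilibria with invertible linearization, then some $H_*$ satisfies the hypotheses of Theorem 1(i).*

*(ii) Suppose also that $f$ has hyperbolic periodic orbits whose lifts $\widehat Y=(\|Y\|^2,Y)$ have areas spanning $\Lambda^2\mathbb R^n$. Then some $H_*$ satisfies the hypotheses of Theorem 1(ii).*

*Proof.* For $\kappa>0$ and $x=(x_0,y)$, define
$$H_\kappa(x)=\begin{bmatrix}-\kappa\,y^\top(Cy+\kappa x_0f_0)\\ E(y)+\kappa x_0(Cy+\kappa x_0f_0)\end{bmatrix}\in\mathcal E_I .$$
Parameterize the upper hemisphere by $x=(1,\kappa Y)/\sqrt{1+\kappa^2\|Y\|^2}$. The sphere flow becomes
$$Y'=\kappa x_0\,(I+\kappa^2YY^\top)f(Y).$$
After removing the positive factor $\kappa x_0$, this field converges to $f$ as $\kappa\to0$, in $C^1$ on compact sets. Thus, the given closed orbits persist for small $\kappa$. On a periodic orbit,
$$\oint x\wedge dx=-\kappa^3\,e_0\wedge\oint\frac{\|Y\|^2\,dY}{1+\kappa^2\|Y\|^2}+\kappa^2\oint\frac{Y\wedge dY}{1+\kappa^2\|Y\|^2},$$
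where we used $\oint dY=0$. Multiply the components in $e_0\wedge\mathbb R^{n-1}$ by $-2\kappa^{-3}$, and the others by $\kappa^{-2}$. The result converges to
$$2e_0\wedge\oint\|Y\|^2dY+\oint Y\wedge dY=\oint\widehat Y\wedge d\widehat Y .$$
Hence, in case (ii), the areas span for small $\kappa$. Finally, perturb $H_\kappa$ into the dense set $\mathcal G$. The closed orbits and the spanning property persist. ∎

We obtain $f$ by letting one planar oscillator drive a system with many equilibria. Each equilibrium then turns into a small periodic orbit, and we arrange for these orbits to lie in sufficiently different planes.

The driven system has state $w=(p,q,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^\ell$ and vector field $F$ given by
$$\dot p_i=-p_iq_i,\qquad \dot q_i=p_i^2-1-\delta q_i,\qquad \dot z_l=-z_l.\tag{7}$$
Its quadratic part is energy-preserving. For each $\sigma\in\{\pm1\}^k$, the point $w_\sigma=(\sigma,0,0)$ is an equilibrium. The Jacobian $D_\sigma=DF(w_\sigma)$ has the diagonal blocks $\begin{bmatrix}0&-\sigma_i\\2\sigma_i&-\delta\end{bmatrix}$ and $-1$. It is invertible for $\delta\ge0$ and Hurwitz for $\delta>0$.

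A *forcing* is an affine vector field $g(w)$ with skew-symmetric linear part. Write points of $\mathbb R\times\mathbb R^2\times\mathbb R^{2k+\ell}$ as $(\rho,v,w)$, and let $U$ be the subspace $v=0$. The *response* to $g$ is
$$\Xi[g](\sigma)=(2w_\sigma^\top\xi,\ 0,\ \xi)\in U,\qquad \xi=-D_\sigma^{-1}g(w_\sigma).$$

**Lemma 4.** *Let $n=4M+1+\ell$ with $M\ge115$ and $0\le\ell\le3$, and let $k=2M-1$. There are $\delta>0$ and forcings $g_1,g_2$ such that, with $\zeta_c(\sigma)=e_{v_c}+\Xi[g_c](\sigma)$, the bivectors*
$$\zeta_1(\sigma)\wedge\zeta_2(\sigma),\qquad \sigma\in\{\pm1\}^k,$$
*span $\Lambda^2\mathbb R^n$.*

*Proof.* By continuity, it suffices to obtain the spanning property for $\delta=0$.

*Step 1: available responses.* For $\delta=0$, the components of $\xi$ are given in terms of those of $g(w_\sigma)$ by
$$\xi_{q_i}=\sigma_ig_{p_i},\qquad \xi_{p_i}=-\tfrac12\sigma_ig_{q_i},\qquad \xi_{z_l}=g_{z_l}.$$
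Introduce an index $0$, with the conventions $p_0=\sigma_0=1$, $\partial_{p_0}=0$, and $e_{q_0}=0$. For $i\ge1$ and $j\ge0$, we obtain
$$\begin{aligned}
\Xi[p_j\partial_{p_i}-p_i\partial_{p_j}]&=\sigma_i\sigma_j\,(e_{q_i}-e_{q_j}),\\
\Xi[2q_i\partial_{p_j}-2p_j\partial_{q_i}]&=\sigma_i\sigma_j\,e_{p_i}+2\sigma_je_\rho,\\
\Xi[p_j\partial_{z_l}-z_l\partial_{p_j}]&=\sigma_je_{z_l}.
\end{aligned}$$
We work modulo vectors in $U$ that do not depend on $\sigma$. The second line with $i=j$ produces $\sigma_je_\rho$. Subtracting a multiple of this response then produces $\sigma_i\sigma_je_{p_i}$.

For a set $a\subset\{0,\dots,k\}$, write $\sigma_a=\prod_{i\in a}\sigma_i$. Say that an edge $a=\{i,j\}$ can *carry* $\alpha\in U$ if $\sigma_a\alpha$ is a response modulo constants. With the notation $e_{p_0}:=e_\rho$, we have shown:

- every edge $\{i,j\}$ can carry $e_{q_i}-e_{q_j}$, $e_{p_i}$, or $e_{p_j}$;
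- every edge containing $0$ can carry any $e_{z_l}$.

*Step 2: choice of edges.* Identify $\{0,\dots,k\}$ with $\mathbb Z_M\times\{\mathrm{left},\mathrm{right}\}$. Matching number $s$ joins $(j,\mathrm{left})$ to $(j+s,\mathrm{right})$ for all $j$. We form two disjoint edge sets $\Gamma_1,\Gamma_2$ and assign a vector $\alpha_a$ to each edge as follows.

| Vector carried | Matchings in $\Gamma_1$ | Matchings in $\Gamma_2$ |
|---|---|---|
| $e_{q_i}-e_{q_j}$ on the edge $\{i,j\}$ | $0,1$ | $7,14,22$ |
| $e_{p_i}$, where $i$ is the left endpoint | $2$ | $29$ |
| $e_{p_j}$, where $j$ is the right endpoint | $3$ | $36$ |
| $e_{z_l}$, $l\le\ell$, using only the edge at vertex $0$ of the $l$-th matching | $4,5,6$ | $43,50,57$ |

Both graphs in the first row are connected, because $1$ generates $\mathbb Z_M$, and so do $7$ and $8$ together. Hence, for each $c$, the vectors $\alpha_a$ with $a\in\Gamma_c$ span $U$.

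The union of the graphs is bipartite. Moreover, it has no four-cycle with two edges from each $\Gamma_c$. Indeed, the successive matching numbers of such a cycle satisfy $s_1+s_3\equiv s_2+s_4\pmod M$, and consecutive ones are distinct. Both sums lie in $[0,114]$, so they are equal as integers. If the two $\Gamma_1$-edges are opposite, one sum is at most $12$ and the other is at least $14$. If they are adjacent, say the first two, then $1\le|s_1-s_2|\le6$ while $|s_4-s_3|\ge7$. Both cases are impossible.

*Step 3: spanning.* By Step 1 and linearity, there are forcings with
$$\zeta_c(\sigma)=\sum_{a\in\Gamma_c\cup\{\emptyset\}}\sigma_a\,\alpha^c_a,\qquad \alpha^c_\emptyset\in e_{v_c}+U,$$
where $\alpha_a^c=\alpha_a$ for edges. Writing $\triangle$ for the symmetric difference, we get
$$\zeta_1\wedge\zeta_2=\sum_{a\in\Gamma_1\cup\{\emptyset\}}\ \sum_{b\in\Gamma_2\cup\{\emptyset\}}\sigma_{a\triangle b}\;\alpha^1_a\wedge\alpha^2_b .$$
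The sets $a\triangle b$ are pairwise distinct. Otherwise, $a\triangle a'=b\triangle b'$ with $a\ne a'$ and $b\ne b'$. The nonempty sets among $a,a',b,b'$ would then form a nonempty graph with at most four edges and all degrees even. In a bipartite graph this must be a four-cycle, which Step 2 excludes.

The functions $\sigma_S$, for distinct sets $S\subset\{0,\dots,k\}$ of even size, are distinct characters of $\{\pm1\}^k$. They are therefore linearly independent. Consequently, the span of our bivectors contains every $\alpha^1_a\wedge\alpha^2_b$. It thus contains $\alpha\wedge\alpha'$ for all $\alpha\in U+\mathbb Re_{v_1}$ and $\alpha'\in U+\mathbb Re_{v_2}$, and these span $\Lambda^2\mathbb R^n$. ∎

**Lemma 5.** *For every $n\ge11$, some $H_*$ satisfies the hypotheses of Theorem 1(i). For every $n\ge461$, some $H_*$ satisfies those of Theorem 1(ii).*

*Proof.* For the first statement, take $f=F$ with $\delta=1$, $k=\lfloor(n-1)/2\rfloor$, and $\ell=n-1-2k$. Each planar block has the equilibria $(\pm1,0)$ and $(0,-1)$, all with invertible linearization. We have $3^k\ge h_n$, because $h_{11}=166$ and $h_{12}=221$ are below $3^5$, and $h_{n+2}\le3h_n$ for $n\ge11$. Lemma 3(i) applies.

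For the second statement, consider the planar field
$$\phi(v)=\begin{bmatrix}\mu&-2\\ \frac12&\mu\end{bmatrix}v+\frac{v_1+2v_2}{2}\begin{bmatrix}-v_2\\v_1\end{bmatrix},$$
whose quadratic part is energy-preserving. In the coordinates $(x,y)=(v_1,2v_2)$, it reads
$$\dot x=\mu x-y+\varphi,\qquad \dot y=x+\mu y+\psi,\qquad \varphi=-\tfrac14(x+y)y,\quad \psi=(x+y)x.$$
The eigenvalues $\mu\pm i$ cross the imaginary axis at $\mu=0$. The cubic normal form coefficient [16, Section 3.4] is
$$\tfrac1{16}\big[\varphi_{xy}(\varphi_{xx}+\varphi_{yy})-\psi_{xy}(\psi_{xx}+\psi_{yy})-\varphi_{xx}\psi_{xx}+\varphi_{yy}\psi_{yy}\big]=-\tfrac{15}{128}.$$
Since it is negative, the Hopf theorem gives a hyperbolic attracting periodic orbit $\nu(t)$ for small $\mu>0$. Fix such a $\mu$.

Take $k,\ell,\delta,g_1,g_2$ from Lemma 4. For $K,\varepsilon>0$, define $f$ on $Y=(v,w)\in\mathbb R^{n-1}$ by
$$\dot v=\varepsilon\,\phi(v/\varepsilon),\qquad \dot w=K\big(F(w)+v_1g_1(w)+v_2g_2(w)\big).\tag{8}$$
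Its quadratic part is energy-preserving, because the linear parts of the $g_c$ are skew-symmetric. The points $(0,w_\sigma)$ are equilibria with invertible block triangular Jacobians. Their number is $2^{2M-1}>(4M+4)^3>h_n$.

In the variables $(v/\varepsilon,w)$, system (8) extends smoothly to $\varepsilon=0$. There it has the hyperbolic periodic orbits $(\nu(t),w_\sigma)$. For fixed $K$ and small $\varepsilon$, they persist as
$$v=\varepsilon\nu(t),\qquad w=w_\sigma+\varepsilon\eta(t)+O(\varepsilon^2)\quad\text{in }C^1 .$$
Here $\eta$ is the periodic solution of $\dot\eta=KD_\sigma(\eta-\bar\eta)$, with $\bar\eta=-\sum_c\nu_cD_\sigma^{-1}g_c(w_\sigma)$. Since $D_\sigma$ is Hurwitz,
$$\eta(t)-\bar\eta(t)=-\int_0^\infty e^{KD_\sigma s}\,\dot{\bar\eta}(t-s)\,ds=O(1/K)\quad\text{in }C^1 .$$
Up to a constant, the lifted orbit is $\varepsilon(2w_\sigma^\top\eta,\nu,\eta)+O(\varepsilon^2)$. Moreover, $(2w_\sigma^\top\bar\eta,\nu,\bar\eta)=\nu_1\zeta_1(\sigma)+\nu_2\zeta_2(\sigma)$. It follows that
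$$\lim_{K\to\infty}\ \lim_{\varepsilon\to0}\ \varepsilon^{-2}\oint\widehat Y\wedge d\widehat Y=\Big(\oint\nu_1\,d\nu_2-\nu_2\,d\nu_1\Big)\,\zeta_1(\sigma)\wedge\zeta_2(\sigma).$$
The scalar factor is twice the signed area enclosed by $\nu$, so it is nonzero. By Lemma 4, the lifted areas span if we first choose $K$ large and then $\varepsilon$ small. Lemma 3(ii) completes the proof. ∎

### 3.3 Global stability characterization and consequences for learning

We can now state the main result.

**Theorem 2.** *For every $n\ge461$, there is an $H_*\in\mathcal E_I$ with the following property. Let $A_*+A_*^\top\prec0$. For all $(A,H)$ in a neighborhood of $(A_*,H_*)$ in $\mathbb R^{n\times n}\times\mathcal H$, the following statements are equivalent:*

*(a) $H$ is admissible.*

*(b) $H$ is generalized energy-preserving.*

*(c) The pair $(A,H)$ has the form (2).*

*(d) System (1) with $B=0$ is GAS.*

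*(e) For every $B$, all solutions of (1) are bounded in forward time.*

*These pairs form an analytic manifold of codimension $\binom{n+1}3+1$.*

*Proof.* Take $H_*$ from Lemma 5. If (a) holds, Theorem 1(ii) gives $H\in\mathcal E_Q$ with $Q$ symmetric and as close to $I$ as we wish. For a small enough neighborhood, $Q\succ0$ and $QA+A^\top Q\prec0$, which is (c). Statement (c) implies (b) directly, and it implies (d) and (e) through the Lyapunov function $x^\top Qx$. Each of (b), (d), and (e) implies (a). The codimension is given by Theorem 1(ii). ∎

Although Theorem 2 is local, it restricts parameterizations globally. Note that, for $n\ge7$, the semialgebraic set $\mathcal E$ has dimension $d_n+\binom{n+1}2-1$. The upper bound holds because $\mathcal E_Q$ is unchanged by scaling $Q$. The lower bound is the rank of $D\Phi$ for symmetric $L$, by Lemma 2(b).

**Corollary 1.** *Let $\theta\mapsto H_\theta$ be a real-analytic map from a connected real-analytic manifold to $\mathcal H$. Suppose that every $H_\theta$ is admissible and that the family contains $\mathcal E_I$.*

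*(a) If $n\ge461$, the family lies in the Zariski closure of $\mathcal E$. In particular, its dimension is at most $\dim\mathcal E$, and every $H_\theta$ conserves a nonzero quadratic form.*

*(b) If $n\ge11$, the family lies in an algebraic set of dimension at most $\dim\mathcal E+\binom n2$.*

*Proof.* The family passes through the nonlinearity $H_*$ of Lemma 5. In case (a), Theorem 2 shows that $H_\theta\in\mathcal E$ on a nonempty open set of parameters. By the identity theorem, every polynomial vanishing on $\mathcal E$ vanishes on the whole family. Taking the Zariski closure does not increase the dimension of a semialgebraic set. Moreover, the existence of a symmetric $Q\ne0$ with $x^\top QH(x)\equiv0$ is expressed by the vanishing of minors that are polynomial in $H$.

For (b), apply the same argument with Theorem 1(i) and the set $\bigcup_P\mathcal E_P$, whose dimension is at most $d_n+n^2-1$. ∎

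For example, the Burgers models in [1] have order $n=20$. Here $\dim\mathcal H=4200$ and $\dim\mathcal E=2869$. No analytic extension that guarantees stability can exceed dimension $3059$.

## 4. Optimality among Linear Parameterizations

The experiments in [1] fix $Q=I$, so that $H$ ranges over a linear space. Linearity is also what permits least-squares formulations such as the one in [6]. For linear spaces, we obtain a sharp bound in every dimension, without assuming that the space contains $\mathcal E_I$.

The result is a quadratic analog of a theorem of Quinlan [17] and de Seguins Pazzis (see [18]). They bound by $\binom n2$ the dimension of a space of matrices with no nonzero eigenvalue in the ground field.

**Theorem 3.** *Every linear space $\mathcal V\subset\mathcal H$ of admissible nonlinearities satisfies $\dim\mathcal V\le d_n=\dim\mathcal E_I$.*

*Proof.* By Lemma 1, no member of $\mathcal V$ has a nonzero fixed point. We prove the bound under this weaker assumption by induction, starting from $n=0$.

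For $x\ne0$, the subspace $\{H(x):H\in\mathcal V\}$ does not contain $x$. Hence, a basis of $\mathcal V$ has rank less than $n$ over the field of rational functions. There is therefore a nonzero vector $\pi(x)$ of forms of a common degree $e$ such that $\pi^\top H\equiv0$ for all $H\in\mathcal V$. After a linear change of coordinates, $\pi_1,\dots,\pi_r$ are linearly independent and the remaining components vanish. Put $m=n-r<n$.

Macaulay's theorem [19] states that, among spaces of forms of given degree and dimension, the lexicographic initial segment generates the smallest space in each higher degree. For $e\ge1$, this segment is $x_1^{e-1}\{x_1,\dots,x_r\}$. Thus, the products of $\pi_1,\dots,\pi_r$ with quadratic forms span a space of dimension at least $\binom{n+2}3-\binom{m+2}3$. For $e=0$, we have $r=1$ and the same bound is immediate. The first $r$ components of the members of $\mathcal V$ consequently range over a space of dimension at most
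$$r\binom{n+1}2-\binom{n+2}3+\binom{m+2}3 .$$

Now consider the members whose first $r$ components vanish. They restrict to self-maps of $\{x_1=\dots=x_r=0\}$ without nonzero fixed points. By induction, the restrictions form a space of dimension at most $d_m$. The kernel of the restriction has dimension at most $m\big[\binom{n+1}2-\binom{m+1}2\big]$. The three bounds add up to $d_n$. ∎

## 5. A Hypersurface of Globally Stable Quadratic Models

The conclusion of Theorem 2 does not hold near every energy-preserving nonlinearity. Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$, and let
$$H_\circ(s,y)=(\|y\|^2,\,-sy)\in\mathcal E_I .$$
Its sphere flow has the equilibrium $e_1$, with linearization $-I$. Let $\lambda(H)$ be the gain of the continuation of this equilibrium. By (4), $D\lambda(H_\circ)\ne0$, so $\lambda=0$ defines an analytic hypersurface near $H_\circ$.

**Theorem 4.** *Let $n\ge2$. For all $(A,H)$ sufficiently close to $(-I,H_\circ)$, the following statements are equivalent:*

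*(a) $H$ is admissible.*

*(b) $\lambda(H)=0$.*

*(c) System (1) with $B=0$ is GAS.*

*Proof.* Clearly (c) implies (a), and Lemma 1 shows that (a) implies (b).

Assume (b). Then $H(u)=0$ for a unit vector $u$ near $e_1$. The matrix $DH(u)$ annihilates $u$ and is close to $\operatorname{diag}(0,-I)$. It therefore has a left null vector near $e_1$. After a linear change of coordinates close to the identity, we may assume that $H(e_1)=0$ and $e_1^\top DH(e_1)=0$.

Write $H=H_\circ+(G_s,G_y)$. Neither $G_s$ nor $G_y$ has an $s^2$ term, and $G_s$ has no terms $sy_i$. In a sufficiently small neighborhood, we thus have
$$|G_s|\le\tfrac16\|y\|^2,\qquad \|G_y\|\le\tfrac16\|x\|\|y\|,\qquad \|A+I\|\le\tfrac16 .$$
Consider $V(x)=\|x\|-s/2$. It satisfies $\frac12\|x\|\le V\le\frac32\|x\|$ and, for $x\ne0$, $\|\nabla V\|\le\frac32$. Then
$$\nabla V^\top H=\frac{sG_s+y^\top G_y}{\|x\|}-\frac{\|y\|^2+G_s}2\le\Big(\frac13-\frac12+\frac1{12}\Big)\|y\|^2\le0,$$
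and $\nabla V^\top Ax\le-V+\frac14\|x\|\le-\frac12V$. Hence $\dot V\le-\frac12V$, which proves (c). ∎

Codimension one is the best possible. Outside a proper algebraic subset of $\mathcal H$, every map has a nonzero fixed point [9, 11], and so is not admissible by Lemma 1. On the other hand, $\mathcal E$ always has codimension at least $\binom{n+1}3+1\ge2$. Almost every model on this hypersurface therefore lies outside the form (2). For $n\ge11$, Corollary 1 shows that no connected analytic family of admissible nonlinearities can contain both $\mathcal E_I$ and an open piece of the hypersurface.

## 6. Conclusions

We have studied whether the constraints used to learn stable quadratic models are required by stability or only by the choice of a quadratic Lyapunov function. For $n\ge461$, there are open sets of models in which all of them are required. As a result, the parameterization of [1] has no analytic extension with more degrees of freedom in the nonlinearity. Its linear version has maximal dimension for every $n$. Much larger stable families exist, but an analytic parameterization of one must give up some energy-preserving models.

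The threshold $461$ comes from the explicit graph in Lemma 4, and we expect the true threshold to be much smaller. For $11\le n\le460$, we have proved only the weaker statement in which $P$ may be nonsymmetric. It also remains open whether the conclusion of Theorem 2 holds with high probability for a random energy-preserving nonlinearity, or for Galerkin models of fluid flows.

## A. Appendix: Proof of Lemma 2

Step 1 below follows the Koszul method used for singular schemes of distributions in [20, 21]. Steps 2 and 3 follow Harris's monodromy method [22] and his uniform position argument.

We work over $\mathbb C$ on $\mathbb P^m$, where $m=n-1\ge6$. The map $H\mapsto\sum_iH_i(x)\,dx_i$, where $H_i(x)$ now denotes the $i$-th component, identifies the complexification of $\mathcal E_I$ with the sections of the rank $m$ bundle $\Omega^1(3)$. Zeros and simple zeros of $H$ correspond to those of the section.

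The bundle $\Omega^1(2)$ is generated by the sections $x_i\,dx_j-x_j\,dx_i$. Multiplying these by linear forms shows that sections of $\Omega^1(3)$ take arbitrary values at any two distinct points. By Bertini's theorem, the sections with only simple zeros form a nonempty Zariski open set $\mathcal U$. Their zeros form a finite covering of $\mathcal U$.

*Step 1: cubics vanishing at all zeros.* Let $H\in\mathcal U$ have zero set $Z$. Since $Z$ has the expected codimension, the Koszul complex
$$0\to\mathcal F_m\to\dots\to\mathcal F_1\to\mathcal I_Z(3)\to0,\qquad \mathcal F_j=(\Lambda^jT)(3-3j)\cong\Omega^{m-j}(m+4-3j),$$
is exact, where $T$ is the tangent bundle. Bott's formula [23] gives two facts:

- for $0<q<m$, we have $H^q(\Omega^a(t))=0$ unless $q=a$ and $t=0$;
- for $a\ge1$ and $t\le a$, we have $H^0(\Omega^a(t))=0$.

For $\mathcal F_j$, the exceptional case requires $m=3j-4$ and $q=2j-4$. With $q=j-1$ this forces $m=5$, and with $q=j-2$ it forces $m=2$. Also, $H^0(\mathcal F_2)=H^0(\Omega^{m-2}(m-2))=0$. Hence,
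$$H^{j-2}(\mathcal F_j)=H^{j-1}(\mathcal F_j)=0\qquad(2\le j\le m).$$
Splitting the complex into short exact sequences shows that $H^0(T)\to H^0(\mathcal I_Z(3))$ is an isomorphism. The space $H^0(T)$ consists of matrices modulo scalars, and the map sends the vector field $L^\top x$ to $x^\top LH(x)$.

This proves (b). It also shows that the cubics vanishing on $Z$ are exactly the forms $x^\top LH(x)$. Thus, $Z$ imposes exactly $h_n$ independent conditions on cubics.

*Step 2: the monodromy group of the zeros is the full symmetric group.* Consider the triples $(H,p,p')$, where $p\ne p'$ are zeros of $H$. They form a vector bundle over the irreducible variety of pairs of distinct points. The part lying over $\mathcal U$ is therefore connected, so the monodromy is doubly transitive. It remains to find a transposition.

In the chart $x_0=1$, a section has the form $(f_0+Cy+E(y))^\top dy$. Here $f_0$ and $C$ are arbitrary, and $y^\top E(y)\equiv0$. Consider the linear system defined by $f_0=0$ and $Ce_1=0$. It contains $x_j\theta$ for every $j\ge2$ and every section $\theta$ of $\Omega^1(2)$. It thus generates the bundle away from the line $x_2=\dots=x_m=0$. By Bertini's theorem, its general member has only simple zeros away from that line.

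A general member also satisfies $\operatorname{rank}C=m-1$ and $E(e_1)\notin\operatorname{range}C$. On the line, the last $m$ components of $H$ equal $x_1^2E(e_1)$, so the only zero there is $y=0$.

Now perturb this member by setting $f_0=tE(e_1)$. Eliminating $y_2,\dots,y_m$ near the origin by the implicit function theorem leaves the equation
$$t+y_1^2+O(|t|^2+|ty_1|+|y_1|^3)=0 .$$
For small $t\ne0$, it has two simple roots near zero. They are exchanged when $t$ travels around the origin, while every other zero returns to its starting point. This is a transposition. A doubly transitive group containing a transposition is the full symmetric group.

*Step 3: any $h_n$ zeros suffice.* By Step 2, the variety of sections in $\mathcal U$ together with an ordered $h_n$-tuple of distinct zeros is a connected finite covering of $\mathcal U$. It is smooth, and hence irreducible. The tuples that impose dependent conditions on cubics form a closed subvariety, which is proper by Step 1. Its image in $\mathcal U$ therefore has smaller dimension than $\mathcal U$.

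Remove the Zariski closure of this image from $\mathcal U$, and let $\mathcal G$ be the set of remaining real points. It is open and dense in $\mathcal E_I$, and (a) and (b) hold on it. For $H\in\mathcal G$, any $h_n$ zeros impose the same conditions on cubics as all of $Z$. By Step 1, a cubic vanishing at these zeros equals $x^\top LH(x)$. If the cubic is real, we may replace $L$ by its real part. This proves (c). ∎
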